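# Topology-Independent Delay Bound for FIFO Networks of Flows with Chosen Phases and a Long Common Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-sensitive networks, periodic flows cross several FIFO queues, and each queue changes the burstiness seen by the next. For routes of at most $H$ hops in an arbitrary topology, the classical delay bound needs a link load below $1/(H-1)$. We prove that this restriction disappears when the flows share a long enough period and their phases can be chosen. Assume that transmission times lie in $[1,\Delta]$ and that propagation delays are at most $\Delta$. For every load $\rho<1$ there is a constant $D=D(H,\Delta,\rho)$ with the following property. In every such network with period $\tau\ge D$, some choice of phases gives every packet an end-to-end delay of at most $D$, and every link a burstiness of at most $D+8H\Delta\log_2\tau$, at all times. The constant does not depend on the topology, which may be cyclic, nor on the number of links or flows. The main step shows that release times alone let FIFO links deliver any set of packets of congestion $C$ in time $(1+\varepsilon)C+O_{H,\Delta,\varepsilon}(1)$. The constants come from a compactness argument and are not explicit.

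## 1 Introduction

Control and monitoring traffic consists largely of periodic flows, and the simplest switches serve them in FIFO order. Tabatabaee, Bouillard and Le Boudec [1] showed how much the phases of such flows matter. Suppose that $n$ flows with the same period and packet size have independent uniform phases. With high probability, their aggregate then has a burstiness of $O(\sqrt{n\log n})$ packets for the whole lifetime of the network, against $n$ for aligned phases. They proposed to turn this into delay bounds with deterministic network calculus [2].

Their bound describes the traffic as it leaves the sources. Inside the network every queue displaces packets, and a small burstiness at the sources is not enough. For routes of at most $H$ hops, the delay bound of Charny and Le Boudec [3] holds in every topology when the link load is below $1/(H-1)$. Above that load, token-bucket constraints at the sources imply no delay bound that is independent of the size of the network [3,4]. The known ways to obtain such a bound at high load act inside the switches, with regulators, gates or deadlines.

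We ask whether the phases alone can achieve it, and we show that they can when the common period is long. All results assume routes of at most $H$ hops, transmission times in $[1,\Delta]$, constant propagation delays of at most $\Delta$, and exact timing. We prove three things.

1. Consider any finite set of packets that brings at most $C$ units of work to each link. There are release times with which FIFO links deliver all of them by time $(1+\varepsilon)C+C_0$, where $C_0$ depends only on $H,\Delta,\varepsilon$ (Theorem 1). No scheduler can finish before the work of the busiest link is done.
2. For flows with a common period $\tau\ge D(H,\Delta,\rho)$ and load at most $\rho<1$, there are phases that give every packet a delay of at most $D$ and every link a burstiness of at most $D+8H\Delta\log_2\tau$ (Theorem 2). Phases that meet the delay bound can be found in expected polynomial time if $\tau$ is at least a constant times the logarithm of the number of links.
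3. For flows with different periods, or any traffic of burstiness $b$ at each link, a central controller that may hold packets at their sources achieves a delay of $O_{H,\Delta,\rho}(b+1)$ (Corollary 1).

We know of no earlier delay bound for unmodified FIFO switches that covers all packets, holds at every load below one, and is independent of the size and topology of the network.

The proof starts from independent uniform release times, as in [1]. An entropy argument shows that they serve most packets well in every network. We then extend this from most packets to most of the total weight, for arbitrary weights. A fixed-point argument finds weights under which each individual packet is served well with high probability, and the local lemma removes the randomness.

Section 2 gives the model and Section 3 reviews earlier work. Section 4 treats the average packet, Section 5 all packets of a finite set, and Section 6 periodic flows.

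## 2 Assumptions and Problem Statement

We write $\mathbb N_n=\{1,\dots,n\}$. Logarithms are natural unless a base is shown.

*Assumptions.* The network has a finite set $\mathcal E$ of links and is initially empty. A packet $f$ has a size $\ell_f\ge1$ and a route, which is a nonempty sequence of distinct links. We write $e\in f$ when link $e$ is on this route. Link $e$ has a rate $c_e\le1$, an unlimited buffer and a constant propagation delay. The conditions $\ell_f\ge1\ge c_e$ only fix the units.

A link transmits packets one at a time, in order of arrival, and never idles while a packet waits. It orders simultaneous arrivals by a priority list that is fixed in advance. A packet joins its first link when it is released. It joins the next link, or is *delivered*, one propagation delay after its transmission ends. Its *delay* is the time from release to delivery. Throughout, $H$ and $\Delta$ are fixed positive integers and we assume:

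**(N)** Every route has at most $H$ links. Every transmission time $u_{f,e}=\ell_f/c_e$, for $e\in f$, and every propagation delay is at most $\Delta$.

In particular $1\le \ell_f\le u_{f,e}\le\Delta$. Routes may create cyclic dependencies, and a switch may have any number of ports.

A *batch* is a finite set of packets. Its *work* at link $e$ is the sum of $u_{f,e}$ over its packets that cross $e$. Its *congestion* is its largest work at a link. The periodic model is:

**(P)** There are finitely many flows. Flow $f$ releases a packet of size $\ell_f$ on a fixed route at each time $\phi_f+i\tau$, $i=0,1,\dots$, where $\phi_f\in[0,\tau)$ is its phase. The priority lists order the flows. The load $\rho_e=\tau^{-1}\sum_{f:\,e\in f}u_{f,e}$ of every link is at most $\rho<1$.

*Problem Statement.* Let $A_e[s,t)$ be the work that actually reaches link $e$ during $[s,t)$, after all upstream queues. The burstiness of the link, in units of transmission time, is
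$$B_e=\sup_{0\le s\le t}\{A_e[s,t)-\rho_e(t-s)\}.$$
We look for phases under which all delays are bounded in terms of $H,\Delta,\rho$ only, and all $B_e$ are small.

## 3 Background and Related Works

With adversarial timing, FIFO networks behave badly. Besides the threshold $1/(H-1)$ of [3,4], they can be unstable at arbitrarily small load when routes are long enough [5]. Bonald, Proutière and Roberts [6] proposed to dimension networks statistically instead, on the conjecture that jitter remains negligible. Known offsets have also been used to tighten the worst-case analysis of a given network [7].

Bramson [8] proved that FIFO fluid networks with constant input rates are stable at every load below one, when all classes at a server have the same service rate. His result concerns a fixed network. The entropy function and the entropy balance of Section 4 are his. We adapt them to a limit in which the network changes with the scaling and every packet may have its own route.

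When the order of service can be prescribed at every link, Leighton, Maggs and Rao [9] deliver a batch of unit packets of congestion $C$ in time $O(C+H)$. Andrews et al. [10] extend this to permanent flows at every load below one. Regulators in the switches also give topology-independent bounds [11]. These results have far better constants than ours, but they need control at each hop.

Control at the sources alone has been studied as direct routing [12] and as no-wait scheduling [13], where packets never meet in a queue. A greedy choice of release times then works at loads of order $1/H$, and this order cannot be improved.

To see this, let $H$ be odd. Take $H+1$ routes through a line of $H$ stages, each made of $(H+1)/2$ parallel links. Pair the routes at each stage as in a round-robin tournament, so that any two routes share a link at some stage. Use unit transmission times, no propagation delay and $n$ flows per route. If no packet waits, all $(H+1)n$ phases must be at least $1$ apart modulo $\tau$. The load $2n/\tau$ is then at most $2/(H+1)$. A result for every load must therefore let packets queue, and must control the effect of these queues on each other.

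## 4 Average Case

This section studies a batch with independent uniform release times. We first recall some facts on a single fluid queue.

Fix $\rho\in(0,1)$. Let $\mathcal X$ be the set of measures $\alpha$ carried by $I=[0,H+1]$ whose mass $|\alpha|$ is at most $\rho$. With the bounded-Lipschitz distance, which metrizes weak convergence, $\mathcal X$ is compact. We view $\alpha$ as the work arriving at a server of rate $1$, and define
$$\theta_\alpha(t)=\sup_{s\le t}\{s+\alpha[s,t]\},\qquad \theta^-_\alpha(t)=\sup_{s<t}\{s+\alpha(s,t)\},\qquad W_\alpha(t)=\theta_\alpha(t)-t .$$
Thus $W_\alpha$ is the backlog, $\theta_\alpha$ is nondecreasing, and $\theta_\alpha^-$ is its left limit. Under FIFO, work that arrives at time $t$ is completed between $\theta^-_\alpha(t)$ and $\theta_\alpha(t)$. Let
$$a_\alpha(t)=\limsup_{n\to\infty}\tfrac n2\,\alpha[t-\tfrac1n,t+\tfrac1n],\qquad \sigma_\alpha(t)=\begin{cases}a_\alpha(t)&\text{if }W_\alpha(t)>0,\\ 1&\text{otherwise.}\end{cases}$$
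These functions are jointly Borel in $(\alpha,t)$. We use two classical facts on differentiation [14].

- **(F1)** The absolutely continuous part of $\alpha$ has density $a_\alpha$, which is almost everywhere the derivative of $t\mapsto\alpha[0,t]$. The singular part is carried by the Lebesgue-null set $\{a_\alpha=\infty\}$.
- **(F2)** A nondecreasing function $\theta$ is injective on the set where $\theta'$ exists and lies in $(0,\infty)$. For a Borel subset $J$ of this set, $\theta(J)$ has Lebesgue measure $\int_J\theta'$.

**Lemma 1.**

1. *As functions of $(\alpha,t)$, $\theta_\alpha(t)$ is upper semicontinuous and $\theta^-_\alpha(t)$ is lower semicontinuous.*
2. *We have $\theta_\alpha'=\sigma_\alpha$ almost everywhere, and $\{W_\alpha>0\}$ has Lebesgue measure at most $|\alpha|$.*
3. *If $\alpha$ is absolutely continuous, then $W_\alpha(t)=\int_0^t(\sigma_\alpha-1)$ for all $t\ge0$.*

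*Proof.* Item 1 follows from the portmanteau theorem, applied to closed and to open intervals.

For $t\ge0$, write $\theta_\alpha(t)=\alpha[0,t]+U(t)$, where $U(t)=\sup_{0\le s\le t}\{s-\alpha[0,s)\}$. The function $U$ is nondecreasing and $1$-Lipschitz, it vanishes at $0$, and it is constant on $[t,t+W_\alpha(t)]$. Hence $U'=0$ and $\theta'_\alpha=a_\alpha$ almost everywhere on $\{W_\alpha>0\}$. At a zero of the nonnegative function $W_\alpha$, its derivative vanishes if it exists, and then $\theta'_\alpha=1$. For large $t$ we have $U(t)=t-|\alpha|$, which bounds the measure of $\{W_\alpha>0\}$.

Finally, if $\alpha$ is absolutely continuous, then so is $\theta_\alpha$, and $\theta_\alpha(0)=0$. ∎

The next proposition is uniform over all networks. It also lets a few packets be removed after the release times are known.

**Proposition 1.** *Assume (N) and fix $\rho\in(0,1)$. Consider a sequence of batches, each in its own network, with $N\ge1$ packets and congestion at most $\rho K$, where the integers $K$ tend to infinity. Let the release times $\phi_f$ be independent and uniform on $\{0,\dots,K-1\}$. Withhold a set $G$ of packets, which may be any function of the release times, with $\mathbb E|G|=o(N)$. Then, for every $\eta>0$, the expected number of released packets with delay at least $\eta K$ is $o(N)$.*

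*Proof.* **Step 1: a tagged packet.** Divide all times and amounts of work by $K$. A hop then takes at most $\rho+\Delta/K$, so all events occur in $I$ when $K$ is large. Let $\alpha_e\in\mathcal X$ have an atom of mass $u_{f,e}/K$ at the arrival time of each released packet $f$ at link $e$.

Tag one of the $N$ packets with probability proportional to its size, independently of the release times. Each packet is tagged with probability between $1/(\Delta N)$ and $\Delta/N$. Let $t_0$ be the release time of the tagged packet, $t_j$ the time at which it completes its $j$-th hop, and $\alpha_j$ the measure of its $j$-th link. If its route is shorter than $H$, add hops with $\alpha_j=0$ and $t_j=t_{j-1}$. If it is withheld, which has probability $o(1)$, set all $t_j$ equal to $t_0$.

The vector $(t_0,\dots,t_H,\alpha_1,\dots,\alpha_H)$ lies in a compact space. It is enough to show that $t_H=t_0$ almost surely under every subsequential limit of its law. Fix such a limit, and write $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_H)$, $\theta_j=\theta_{\alpha_j}$, and so on.

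Before the limit, a released packet satisfies $\theta_j^-(t_{j-1})\le t_j\le\theta_j(t_{j-1})+\Delta/K$. By Lemma 1(1), the limit satisfies
$$\theta_j^-(t_{j-1})\le t_j\le\theta_j(t_{j-1})\quad\text{almost surely.}\tag{1}$$

**Step 2: in the limit, $t_0$ is uniform on $[0,1]$ and independent of $\boldsymbol\alpha$.** Fix $\zeta>0$ and a finite $\zeta$-net $\mathcal Y$ of $\mathcal X$. If the work of the whole batch at $e$ is below $\zeta K$ before scaling, put $\hat\alpha_e=0$. Otherwise let $\hat\alpha_e$ be a point of $\mathcal Y$ nearest to $\alpha_e$. In both cases $\hat\alpha_e$ is within $\zeta$ of $\alpha_e$.

The links of the second kind form a deterministic set of size at most $NH\Delta/(\zeta K)$. Hence $Y=(\hat\alpha_e)_{e\in\mathcal E}$ has Shannon entropy at most $NH\Delta\log|\mathcal Y|/(\zeta K)=o(N)$. As the $\phi_f$ are independent, the mutual informations satisfy [15]
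$$\sum_f \mathrm I(\phi_f;Y)\le \mathrm I\big((\phi_f)_f;Y\big)=o(N).$$
By Pinsker's inequality, the law of $(\phi_f,Y)$ is within $\sqrt{\mathrm I(\phi_f;Y)/2}$ of the product of its marginals, in total variation. The average of this distance over the tagged packet is $o(1)$.

All $\phi_f$ have the same law. Therefore the law of $(t_0,(\hat\alpha_1,\dots,\hat\alpha_H))$ is also within $o(1)$ of the product of its two marginals. Test against Lipschitz functions, pass to the limit, and let $\zeta\to0$ to obtain the claim.

**Step 3: the tagged packet is a typical packet of its links.** Let $g$ be continuous on $\mathcal X\times I$. Before the limit, let $t_{f,e}$ be the arrival time of $f$ at $e$. Summing over the released packets that cross $e$ gives
$$\sum_f\ell_f\,|\alpha_e|\,g(\alpha_e,t_{f,e})=c_eK|\alpha_e|\int g(\alpha_e,s)\,\alpha_e(ds)=\sum_f\ell_f\int g(\alpha_e,s)\,\alpha_e(ds).$$
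Sum over $e$, divide by the total size of the batch, and take expectations. Withheld packets contribute $o(1)$, so in the limit
$$\sum_{j=1}^H\mathbb E\big[|\alpha_j|\,g(\alpha_j,t_{j-1})\big]=\sum_{j=1}^H\mathbb E\int g(\alpha_j,s)\,\alpha_j(ds).$$
This is an equality of two finite measures on $\mathcal X\times I$. Hence, for every Borel $g\ge0$,
$$\sum_{j=1}^H\mathbb E\big[g(\alpha_j,t_{j-1});\,\alpha_j\ne0\big]=\sum_{j=1}^H\mathbb E\Big[\frac1{|\alpha_j|}\int g(\alpha_j,s)\,\alpha_j(ds);\,\alpha_j\ne0\Big].\tag{2}$$

**Step 4: densities.** By (F1), $\alpha\{a_\alpha=0\}=0$. Apply (2) to the indicator of $\{a_\alpha(t)=0\}$, and note that $\sigma_j=1$ when $\alpha_j=0$. This gives $\sigma_j(t_{j-1})>0$ almost surely, for every $j$.

We show by induction that $t_j$ has a density $p_j$ conditionally on $\boldsymbol\alpha$. Step 2 gives $p_0=\mathbf 1_{[0,1]}$. Suppose that $t_{j-1}$ has a conditional density. By Lemma 1(2), $\theta_j$ is then almost surely differentiable at $t_{j-1}$, with derivative $\sigma_j(t_{j-1})\in(0,\infty)$. So (1) gives $t_j=\theta_j(t_{j-1})$, and (F2) gives a conditional density with
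$$p_j(t_j)=p_{j-1}(t_{j-1})/\sigma_j(t_{j-1})\quad\text{almost surely.}\tag{3}$$

It follows that $a_j(t_{j-1})<\infty$ almost surely, for every $j$. Applying (2) to the indicator of $\{a_\alpha(t)=\infty\}$ shows that every $\alpha_j$ is almost surely absolutely continuous.

**Step 5: entropy balance.** Let $h(x)=x\log x-x+1\ge0$. Fix $t\in[0,1]$ and put $\Phi_j=\int_0^th(p_j(s))\,ds$, so that $\Phi_0=0$.

The negative part of $\log\sigma_j(t_{j-1})$ is integrable. Indeed, $x\log(1/x)\le1$, so Lemma 1(2) gives $\int(\log\sigma_j)^-\,d\alpha_j\le|\alpha_j|$, and (2) applies.

Since $\theta_j(t)\ge t$, the change of variables (3) gives
$$
\begin{aligned}
\Phi_j\le\int_0^{\theta_j(t)}h(p_j)&=\theta_j(t)+\int_0^t\Big(p_{j-1}\log\frac{p_{j-1}}{\sigma_j}-p_{j-1}\Big)\\
&=\Phi_{j-1}+W_j(t)-\int_0^tp_{j-1}\log\sigma_j .
\end{aligned}
$$
By induction on $j$, and because $\Phi_j\ge0$, every term of the last line is integrable. Take expectations, sum over $j$, and use $\Phi_H\ge0$:
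$$\sum_j\mathbb E\,W_j(t)\ \ge\ \sum_j\mathbb E\big[\log\sigma_j(t_{j-1});\,t_{j-1}\le t\big]=\sum_j\mathbb E\Big[\frac1{|\alpha_j|}\int_0^ta_j\log\sigma_j;\,\alpha_j\neq0\Big].$$
The equality is (2), applied to the positive and negative parts.

At each point $\sigma_j$ equals $a_j$ or $1$, so $a_j\log\sigma_j=\sigma_j\log\sigma_j\ge\sigma_j-1$. By Lemma 1(3), the last integral is at least $W_j(t)$. As $|\alpha_j|\le\rho$,
$$\sum_j\mathbb E\,W_j(t)\ge\frac1\rho\sum_j\mathbb E\,W_j(t).$$
Hence $W_j(t)=0$ almost surely. By Fubini's theorem, almost surely all $\theta_j$ equal the identity almost everywhere on $[0,1]$. Step 2 then gives $t_0=t_1=\dots=t_H$. ∎

Proposition 1 leaves open that a few packets stay in the network for a time comparable to $HK$. We prevent this by rejecting some packets before their release. The rule below is simulated by the designer of the schedule, and the switches take no part in it.

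**Admission rule.** Fix an integer $m\ge1$, and let $K=mk$ with an integer $k\ge\Delta$. Each packet has a tentative release time in $\{0,\dots,K-1\}$. Divide $[0,K)$ into $m$ *steps* of length $k$. At the start of a step, link $e$ is *closed* for that step if one of the following holds:

- **(a)** the packets admitted earlier that have not finished their transmission on $e$ have work more than $k$ at $e$;
- **(b)** the packets with tentative time in this step have work more than $k$ at $e$.

A packet of the step is *rejected* if its route contains a closed link. Otherwise it is admitted, and is released at its tentative time.

For $K=mk$, let $\gamma(K)$ be the supremum of the expected fraction of rejected packets. The supremum is over all networks satisfying (N) and all nonempty batches of congestion at most $\rho K$, with independent uniform tentative times.

**Proposition 2.** *Every admitted packet has delay at most $3Hk$. For fixed $H,\Delta,m$ and $\rho<1$, we have $\gamma(mk)\to0$ as $k\to\infty$.*

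*Proof.* The admitted work not yet completed at $e$ increases only at the start of a step in which $e$ is open. It is therefore never above $2k$. A hop takes at most $2k+\Delta\le3k$, which proves the first claim.

Take any sequence of batches with $k\to\infty$. Let $G_i$ be the set of packets rejected in the first $i$ steps. We show by induction that $\mathbb E|G_i|=o(N)$ for $i\le m$. The set $G_0$ is empty.

Before time $ik$, the system coincides with the one in which exactly $G_i$ is withheld. In that system, a packet released before $ik$ and not yet delivered at $ik$ either has delay at least $\eta K$, or was released in $[ik-\eta K,ik)$. By Proposition 1, the expected number of such packets is at most $\eta N+o(N)$ for every $\eta$, so it is $o(N)$.

Each of these packets has total work at most $H\Delta$. The expected number of links closed by (a) at time $ik$ is thus $o(N/k)$. Each link is crossed by at most $mk$ packets, so (a) rejects $o(N)$ packets in expectation.

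The work in (b) has mean at most $\rho k$ and variance at most $\Delta k$. By Chebyshev's inequality, a given route contains a link closed by (b) with probability $o(1)$. Hence $\mathbb E|G_{i+1}|=o(N)$. ∎

## 5 Batch Case

Proposition 2 bounds an average over the whole network. It does not exclude that all packets of one small part of the network are always rejected. To protect such parts, we give weights to the packets and cut the batch into pieces on which the weights are comparable.

The frame length $K$ must be large compared with the ratio of weights inside a piece. But a longer frame brings more packets together, and so allows larger ratios. We break this circle by using several frame lengths.

Fix an integer $M\ge4$. Let $\gamma$ be the function of Proposition 2 for $\rho=1-1/M$ and $m=HM$. Put $\Lambda_1=1$. For $i\in\mathbb N_M$, choose a multiple $K_i$ of $m$, and then $\Lambda_{i+1}$, such that
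$$K_i\ge\max(\Lambda_i,\,4H\Delta M^3),\qquad\gamma(K_i)\le(M\Lambda_i)^{-M},\qquad\Lambda_{i+1}=MK_i.\tag{4}$$
Let $S=M^2K_1\cdots K_M$. A *block* is a batch of congestion at most $(1-2/M)S$. At most $S$ packets of a block cross any link.

**Block procedure.** The input is a block with weights $w_f>0$. For $e\in f$, define
$$\bar w_e=\frac1S\sum_{g:\,e\in g}w_g,\qquad x_{f,e}=\frac{w_f}{\bar w_e}.$$
Divide $[0,S)$ into $M^2$ equal sections, labelled by $(i,j)\in\mathbb N_M^2$. Divide section $(i,j)$ into *frames* of length $K_i$. Each packet draws a tentative time, independently and uniformly in $\{0,\dots,S-1\}$. A packet $f$ that falls in a frame of section $(i,j)$ is rejected if one of the following holds:

- **(R1)** $x_{f,e}<1/M$ for some $e\in f$;
- **(R2)** $\Lambda_i\le x_{f,e}<\Lambda_{i+1}$ for some $e\in f$;
- **(R3)** some $e\in f$ is crossed by another packet $g$ of the frame with $x_{g,e}\ge\Lambda_{i+1}$;
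- **(R4)** the *level* $\lfloor\log w_f/\log(M\Lambda_i)\rfloor$ is congruent to $j$ modulo $M$;
- **(R5)** the packets of the frame have work more than $(1-1/M)K_i$ at some $e\in f$.

These tests refer to all packets that fall in the frame. The packets that pass them are the *survivors*. The admission rule is then run on the survivors of each frame, and may reject more of them. Test (R4) is the shifting technique of Baker [16].

In real time, the frames are played one after the other. Each frame of length $K_i$ is followed by a pause of length $3HK_i/m=3K_i/M$. By Proposition 2, the network is empty at the end of each pause. So the frames do not interact, and the block takes time $(1+3/M)S$.

**Proposition 3.** *For every block and all positive weights, the expected total weight of the rejected packets is at most $(6H/M)\sum_fw_f$.*

*Proof.* The total weight rejected by (R1) is at most $\sum_eS\bar w_e/M\le(H/M)\sum_fw_f$. For the next four tests, fix a packet $f$. The label $(i,j)$ of its section is uniform.

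- The intervals $[\Lambda_i,\Lambda_{i+1})$ are disjoint, so (R2) has probability at most $H/M$.
- At a link $e$, the numbers $x_{g,e}$ sum to $S$. So at most $S/\Lambda_{i+1}$ packets have $x_{g,e}\ge\Lambda_{i+1}$. Each of them, other than $f$, falls in the frame of $f$ with probability $K_i/S$. Thus (R3) has probability at most $HK_i/\Lambda_{i+1}=H/M$.
- Test (R4) has probability $1/M$.
- Given the frame of $f$, the work of the other packets of the frame at $e$ has mean at most $(1-2/M)K_i$ and variance at most $\Delta K_i$. Test (R5) needs a deviation of at least $K_i/M-\Delta\ge K_i/(2M)$. By Chebyshev's inequality and (4), it has probability at most $4H\Delta M^2/K_i\le1/M$.

It remains to treat the admission rule. Condition on the frame of every packet. This determines the survivors, and their tentative times are still independent and uniform within their frames.

Consider a frame of section $(i,j)$, and call two of its survivors adjacent if they share a link $e$. Neither of them has $x_{\cdot,e}\ge\Lambda_{i+1}$, since the other would fail (R3). By (R1) and (R2), both have $x_{\cdot,e}\in[1/M,\Lambda_i)$. Their weights thus differ by a factor less than $M\Lambda_i$, and their levels differ by at most one.

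By (R4), a connected component $\mathcal C$ of survivors therefore occupies at most $M-1$ consecutive levels. Its weights differ by a factor of at most $(M\Lambda_i)^{M-1}$.

Different components share no link, so the admission rule acts on each of them separately. By (R5), $\mathcal C$ has congestion at most $(1-1/M)K_i$. By (4), the expected weight rejected in $\mathcal C$ is at most
$$\gamma(K_i)\,|\mathcal C|\max_{f\in\mathcal C}w_f\le\gamma(K_i)(M\Lambda_i)^{M-1}\sum_{f\in\mathcal C}w_f\le\frac1M\sum_{f\in\mathcal C}w_f .$$
The six contributions add up to a fraction of at most $(3H+3)/M\le6H/M$. ∎

We now choose the weights so that every packet is protected. The minimax theorem would give a random choice of weights with long-range correlations. We need independent choices, and we obtain them from the fixed-point argument for market equilibria [17]. Put
$$\delta=24H/M .$$
The *distance* between two packets of a block refers to the graph that joins packets sharing a link.

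**Proposition 4.** *For every block there are mutually independent random weights $(w_f)$, independent of the tentative times, with the following properties.*

1. *Every packet is rejected with probability at most $\delta$.*
2. *Whether $f$ is rejected depends only on the weights and tentative times of the packets within distance $2K_M+2$ of $f$.*

*Proof.* Let the block have $N\ge1$ packets. For a probability vector $\pi$ on them, take $w_f=(\pi_f+1/N)\xi_f$, where the $\xi_f$ are independent and uniform on $[1,2]$. Let $z_f(\pi)$ be the probability that $f$ is rejected. The law of $(w_f)$ is continuous in $\pi$ for the total variation distance, so $z_f$ is continuous.

Since $\pi_f\le w_f$ and $\sum_fw_f\le4$, Proposition 3 gives
$$\sum_f\pi_fz_f(\pi)\le\delta\quad\text{for every }\pi.\tag{5}$$
Let $Z(\pi)=\sum_f[z_f(\pi)-\delta]^+$. By Brouwer's theorem, the map
$$\pi\mapsto\Big(\frac{\pi_f+[z_f(\pi)-\delta]^+}{1+Z(\pi)}\Big)_f$$
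has a fixed point $\pi$. It satisfies $\pi_fZ(\pi)=[z_f(\pi)-\delta]^+$ for all $f$. If $Z(\pi)>0$, then $z_f(\pi)>\delta$ wherever $\pi_f>0$, which contradicts (5). So $Z(\pi)=0$, which is item 1.

For item 2, note that (R1)–(R5) involve only packets within distance $1$. Count time from the start of each frame. Let the *state* of a packet at integer time $u$ consist of its tentative time, whether it survived, any admission decision taken for it up to time $u$, and the ends of its transmissions up to time $u$.

The state at time $0$ is determined by the data within distance $2$. A transmission that ends by time $u+1$ has started by time $u$. It is therefore determined by the states at time $u$ of the packets that cross its link. An admission decision at time $u+1$ needs, in addition, the transmissions of neighbouring packets up to time $u+1$. So the state of $f$ at time $u+1$ is determined by the states at time $u$ within distance $2$. All decisions are taken before time $K_M$, and item 2 follows. ∎

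A large batch is split into blocks by the method of Beck and Fiala [18], in its version with several colours [19]. We include the short proof.

**Lemma 2.** *For every $Q\ge2$, a batch can be split in polynomial time into $Q$ parts such that, at each link, the work of each part is within $2H\Delta$ of a fraction $1/Q$ of the work of the batch.*

*Proof.* Start from the fractional assignment $y_{f,q}=1/Q$. Suppose that $v>0$ variables lie strictly between $0$ and $1$, and freeze the others. Keep the equation $\sum_qy_{f,q}=1$ for each packet with a fractional variable. Keep the value of $\sum_{f:\,e\in f}u_{f,e}y_{f,q}$ for each pair $(e,q)$ whose sum has more than $2H$ fractional variables.

There are at most $v/2$ equations of the first kind, and fewer than $v/2$ of the second. A vertex of the polytope that they define in $[0,1]^v$ therefore has a coordinate equal to $0$ or $1$. Move to such a vertex and repeat. The sum for $(e,q)$ changes only once it has at most $2H$ fractional variables, so it changes by at most $2H\Delta$ in total. ∎

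**Theorem 1 (Batch bound).** *For all $H,\Delta$ and $\varepsilon>0$ there is a constant $C_0$ such that the following holds for every network satisfying (N) and every batch of congestion at most $C$.*

1. *There are nonnegative integer release times for which every packet has delay at most $C_0$ and is delivered by time $(1+\varepsilon)C+C_0$.*
2. *For fixed $H,\Delta,\varepsilon$ and rational data, a randomized algorithm finds in expected polynomial time release times for which every packet has delay at most $C_0$ and is delivered by time $(1+\varepsilon)C+C_0\log_2(2|\mathcal E|)$.*

*Proof.* Choose $M\ge4$ so large that $1+3/M+4H\Delta\delta\le(1+\varepsilon)(1-3/M)$.

**Step 1: blocks.** Let $Q=\max\big(Q_0,\lceil C/((1-3/M)S)\rceil\big)$, where $Q_0\ge2$ is a constant chosen in Step 2. Split the batch into $Q$ parts by Lemma 2. Each part has congestion at most $(1-3/M)S+2H\Delta\le(1-2/M)S$, so it is a block. Play the blocks one after the other. Each uses its own weights from Proposition 4, and all random choices are independent.

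**Step 2: few rejections at every link.** Let $X_{e,q}$ be the number of rejected packets of block $q$ that cross $e$. For fixed $e$, these variables are independent, lie in $[0,S]$, and have mean at most $\delta S$. By Hoeffding's inequality, the event
$$\mathcal B_e=\Big\{\sum_qX_{e,q}>2\delta QS\Big\}$$
has probability at most $\exp(-2\delta^2Q)$.

In a block, a packet has at most $HS$ neighbours. A ball of radius $2K_M+2$ therefore has at most $V$ packets, where $V$ depends only on $H,\Delta,M$. By Proposition 4, $\mathcal B_e$ depends on the random data of at most $QSV$ packets. The data of one packet affect at most $HV$ of these events. So $\mathcal B_e$ shares data with at most $d=QSHV^2$ other events.

The Lovász local lemma [20] says that finitely many events of probability at most $p$, each mutually independent of all but at most $d$ others, can all be avoided if $\mathrm e\,p\,(d+1)\le1$. Here $p$ decays exponentially in $Q$ and $d$ grows linearly. The condition thus holds for all $Q\ge Q_0$, with $Q_0$ depending only on $H,\Delta,M$. Fix an outcome in which no $\mathcal B_e$ occurs.

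**Step 3: the rejected packets.** After the last block, we send the rejected packets without any waiting, by the greedy method of direct routing [12]. Treat them one by one. Each packet already placed excludes at most $2\Delta$ integer release times per shared link. At most $2\Delta\cdot H\cdot2\delta QS$ times are excluded in total. So a free release time exists at most $4H\Delta\delta QS$ after the end of the last block.

Each rejected packet then has delay at most $2H\Delta$, and each admitted packet has delay at most $3K_M/M$. Since $QS\le C/(1-3/M)+Q_0S$, the whole batch is delivered by time
$$QS\Big(1+\frac3M+4H\Delta\delta\Big)+2H\Delta\le(1+\varepsilon)(C+Q_0S)+2H\Delta .$$
This proves item 1.

**Step 4: the algorithm.** We replace Proposition 4 and Step 2 by multiplicative weights [21]. Treat the blocks in order. Let $R_e$ be the number of packets rejected so far that cross $e$, and put $v_e=(1+1/S)^{R_e}$. Run the block procedure with $w_f=\sum_{e\in f}v_e$.

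Conditionally on the earlier blocks, Proposition 3 gives
$$\mathbb E\sum_ev_eX_{e,q}\le\frac\delta4\sum_fw_f\le\frac{\delta S}4\sum_ev_e .$$
For $0\le X\le S$ we have $(1+1/S)^X\le1+2X/S$. So each block multiplies the expectation of $\sum_ev_e$ by at most $1+\delta/2$. With probability at least $1/2$, the final sum is at most $2|\mathcal E|\exp(\delta Q/2)$. As $\log(1+1/S)\ge1/(2S)$, every link then satisfies
$$R_e\le\delta QS+2S\log(2|\mathcal E|).$$
The algorithm checks this and starts again if it fails. It then applies Step 3, which takes an extra time of at most $4H\Delta S\log(2|\mathcal E|)$. The numbers $K_i$ are constants of the algorithm, and the frames are simulated in polynomial time. Enlarging $C_0$ gives item 2. ∎

## 6 Periodic Case

If the network is empty at the end of a period, the next period is an exact copy of it. Theorem 1 thus gives bounds for the whole lifetime of the network.

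**Theorem 2 (Flows with a long common period).** *For all $H,\Delta$ and $\rho<1$ there is a constant $D$ such that the following holds under (N) and (P).*

1. *If $\tau\ge D$, there are phases for which every packet has delay at most $D$, and every link satisfies*
$$B_e\le D+8H\Delta\log_2\tau .$$
2. *If $\tau\ge D\log_2(2|\mathcal E|)$ and the data are rational, phases for which every packet has delay at most $D$ can be found in expected polynomial time, for fixed $H,\Delta,\rho$.*

*Proof.* Apply Theorem 1 with $\varepsilon=(1-\rho)/2$, so that $(1+\varepsilon)\rho\le1-\varepsilon$. Put $L_0=(8H\Delta+C_0)/\varepsilon$ and $D=4L_0$.

Choose an integer $\nu\ge0$ such that $L=\tau/2^\nu$ lies in $[L_0,2L_0)$. Form the batch with one packet of each flow. Split it in two by Lemma 2, and split each part again, down to depth $\nu$. At each split, the previous error is halved and an error of at most $2H\Delta$ is added. So at link $e$, the work of a part of depth $i$ is within $4H\Delta$ of $\rho_e\tau/2^i$.

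Divide the period into $2^\nu$ *slices* of length $L$. Assign the final parts to the slices in the left-to-right order of the binary tree. Each final part has congestion at most $\rho L+4H\Delta$, and
$$(1+\varepsilon)(\rho L+4H\Delta)+C_0\le(1-\varepsilon)L+8H\Delta+C_0\le L .$$
By Theorem 1, each part can be released and delivered within its slice, starting from an empty network. Take these release times as the phases. By induction, the network is empty at the end of every slice of every period. All delays are therefore at most $C_0\le D$.

For the burstiness,'s any initial run of slices consists of whole periods followed by at most $\nu$ parts of the tree. Its work at $e$ is thus within $4H\Delta\nu$ of $\rho_e$ times its length. For an arbitrary run of consecutive slices, the error is at most $8H\Delta\nu$. An interval $[s,t)$ is covered by a run of length at most $t-s+2L$. Hence
$$A_e[s,t)\le\rho_e(t-s)+2L+8H\Delta\nu ,$$
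which proves item 1.

For item 2, treat the whole period as one batch and apply Theorem 1(2). This is possible because $(1+\varepsilon)\rho\tau+C_0\log_2(2|\mathcal E|)\le\tau$. ∎

For other traffic, the same method applies if packets may wait at their sources.

**Corollary 1 (Arbitrary traffic, with holding at the sources).** *Assume (N), let $\rho<1$, and let $C_0$ be the constant of Theorem 1 for $\varepsilon=(1-\rho)/2$. Suppose that the packets generated in any interval of length $t$ have work at most $\rho t+b$ at each link. A central controller that knows the packets generated so far can choose release times so that every packet is delivered at most*
$$\frac{6b+4C_0}{1-\rho}$$
*after its generation.*

*Proof.* Let $L=(3b+2C_0)/(1-\rho)$. Collect the packets generated in $[iL,(i+1)L)$, and send them from time $(i+1)L$ by Theorem 1(1). They are delivered by time $(i+2)L$, since $(1+\varepsilon)(\rho L+b)+C_0\le(1-\varepsilon)L+\tfrac32b+C_0=L$. ∎

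**Remarks.** 1. The hypothesis of Corollary 1 concerns generation times only. For independent periodic flows, it can be checked with the bounds of [1] and a union bound over the links. With such a controller, a quasi-deterministic burstiness bound thus gives a delay bound of the same order in every topology.

2. In Theorem 2, a link may carry up to $\rho\tau$ flows, while $D$ does not depend on $\tau$. The delay is therefore a vanishing fraction of the period as the number of flows grows.

## 7 Conclusion

We showed that the load restriction $1/(H-1)$ for FIFO networks can be removed by choosing the phases, when the flows share a long enough period. For bounded route lengths, transmission times and propagation delays, the delay is bounded by a constant at every load below one, in every topology.

The result is not yet a dimensioning rule. Proposition 1 gives no rate of convergence, so our constants are not explicit, and the recursion (4) makes them very large. The phases are computed for exact timing, and we make no claim when a packet is missing or a clock drifts. It remains open to find the smallest possible $C_0$ in Theorem 1, and to obtain phases that tolerate such perturbations.
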